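# Label Aggregation Beyond Linear Costs: Bayes-Optimal Scorers and Sharp AUC Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Label aggregation ranks instances by maximizing the AUC against a weighted sum of $K$ binary labels. For uniform misranking costs and conditionally independent, uniformly noisy labels, Lukasik et al. (2025) showed that the sum $\gamma$ of the class-probability functions has AUC within $O(K^{-1/2})$ of the optimum. What do the optimal scorers themselves look like, and what is the true size of this gap? We prove that for every concave cost, including uniform costs, *every* Bayes-optimal scorer follows $\gamma$ up to an additive margin $O(\log K)$. The logarithm is necessary in general, and it becomes a constant for uniformly noisy labels. For unweighted sums, we then show that the AUC gap comes only from pairs whose values of $\gamma$ differ by less than $1/6$, a sharp constant. This multiplies the known rate by the probability of such a pair, and gives $O(K^{-3/2})$ when $\gamma/K$ has a bounded density. No fixed function of the class probabilities achieves better rates.

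## 1 Introduction

Bipartite ranking seeks a scorer with large area under the ROC curve (AUC) against a binary label (Clémençon et al., 2008). When an instance carries $K$ labels, say from $K$ annotators, one may add them up and maximize a multipartite AUC against the total. This method, *label aggregation*, requires a cost for each misranked pair.

Lukasik et al. (2025) studied two choices of cost. For costs linear in the difference of the totals, every Bayes-optimal scorer follows the *sum scorer* $\gamma$, the conditional mean of the total, and is Pareto optimal for the per-label AUCs. For uniform costs, Pareto optimality can fail, and no closed form is available for general $K$. Their theorem for this case bounds the AUC lost by $\gamma$, and gives the rate $O(K^{-1/2})$ when all class probabilities lie in $[\tau,1-\tau]$ for a fixed $\tau>0$.

That theorem concerns the value of the objective, and it charges an error to every pair of instances. We ask: *on which pairs can an optimal scorer disagree with $\gamma$, and how much can it gain by doing so?* The difficulty is that pairwise preferences can be cyclic, so an optimal ranking cannot be found one pair at a time.

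We keep the conditional independence assumption of that theorem. Our contributions are as follows (see Table 1).

1. For all weights and all concave costs, Bayes-optimal scorers follow $\gamma$ up to a margin $O(\log\min\{K,1/\tau\})$, and this order is sharp (§3.1, §3.2). They are therefore nearly Pareto optimal.
2. For unit weights, the exact margin that decides a single pair is $1/6$ (§3.3).
3. We give a bound on the AUC gap that implies the earlier theorem and yields faster rates (§4.1). We also prove matching lower bounds against every closed-form scorer (§4.2).

| Quantity | Lukasik et al. (2025) | This paper | Tight |
|---|---|---|---|
| Margin beyond which optimal scorers follow $\gamma$ | none for general $K$ | $O(\log\min\{K,1/\tau\})$ | yes |
| Gap, fixed $\tau>0$ | $O(K^{-1/2})$ | $O(\varepsilon K^{-1/2})$ | yes |
| Gap, fixed $\tau>0$, bounded density | $O(K^{-1/2})$ | $O(K^{-3/2})$ | yes |
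| Gap, $\tau=0$, bounded density | no rate | $O(K^{-1})$ | not shown |

*Table 1: Guarantees for uniform costs and unit weights. Here $\varepsilon$ is the probability that two instances have values of $\gamma$ less than $1/6$ apart, and "density" refers to $\gamma(X)/K$.*

## 2 Background and Notation

### 2.1 Label aggregated AUC

Let $X\sim\mu$ take values in $\mathcal X$. Let $Y^{(1)},\dots,Y^{(K)}$, with $K\ge2$, be binary labels that are **independent given $X$**. Write $\eta^{(k)}(x)=\mathbf P(Y^{(k)}=1\mid X=x)$, $\eta=(\eta^{(k)})_k$ and $\pi^{(k)}=\mathbf P(Y^{(k)}=1)$. Primes denote an independent copy.

For $\tau\in[0,1/2)$, the distribution is *$\tau$-bounded* if all $\eta^{(k)}(x)$ lie in $[\tau,1-\tau]$. Taking $\tau=0$ imposes no restriction.

Fix positive weights $a_k$, scaled so that $a_k\le 1$. *Unit weights* means $a_k\equiv1$. The aggregated label and its conditional mean and variance are
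$$\bar Y=\sum_k a_kY^{(k)},\qquad \gamma(x)=\sum_k a_k\eta^{(k)}(x),\qquad v(x)=\sum_k a_k^2\eta^{(k)}(x)(1-\eta^{(k)}(x)).$$
For a pair of instances, put $\Delta=\gamma(X)-\gamma(X')$ and $\sigma^2=v(X)+v(X')$. We assume $q:=\mathbf P(\bar Y\ne\bar Y')>0$.

**Definition 2.1.** A *concave cost* is a concave function $c:(0,\infty)\to(0,\infty)$. The label aggregated AUC of a measurable scorer $f:\mathcal X\to\mathbb R$ is
$$\mathrm{AUC}_{\rm LaA}(f)=\mathbb E\big[c(\bar Y-\bar Y')\,H(f(X)-f(X'))\mid\bar Y>\bar Y'\big],\qquad H(z)=\tfrac12(1+\operatorname{sgn}z).$$
Its *regret*, or AUC gap, is $\mathrm{Reg}(f)=\sup_h\mathrm{AUC}_{\rm LaA}(h)-\mathrm{AUC}_{\rm LaA}(f)$. A scorer with zero regret is *Bayes-optimal*.

Examples are *uniform costs* $c\equiv1$, linear costs $c(t)=t$, and all powers in between. A concave cost is non-decreasing, and $\lambda(t):=c(t)/t$ is non-increasing.

Let $g$ be the odd extension of $c$, with $g(0)=0$. The *preference* for $x$ over $x'$ is
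$$w(x,x')=\mathbb E[g(\bar Y-\bar Y')\mid X=x,X'=x']=-w(x',x).$$
With $S_f=\operatorname{sgn}(f(X)-f(X'))$, exchanging the two copies gives
$$\mathrm{AUC}_{\rm LaA}(h)-\mathrm{AUC}_{\rm LaA}(f)=\frac1{2q}\,\mathbb E\big[w(X,X')(S_h-S_f)\big].\tag{1}$$

### 2.2 The known guarantee for the sum scorer

For $\sigma>0$, define
$$\ell=\sigma^{-2}\sum_k a_k^3\big[\eta^{(k)}(X)(1-\eta^{(k)}(X))+\eta^{(k)}(X')(1-\eta^{(k)}(X'))\big]\le1.$$

**Theorem 2.2** (Lukasik et al., 2025, Theorem C.1 and Corollary C.2). *For uniform costs, if $\Lambda:=\mathbb E[\ell/\sigma]<1$, then $\mathrm{Reg}(\gamma)\le2\Lambda/(1-\Lambda)$. For unit weights and $\tau$-bounded distributions with fixed $\tau>0$, this is $O(K^{-1/2})$.*

## 3 Bayes-Optimal Scorers Under Concave Costs

All proofs are in the appendix.

### 3.1 Optimal scorers follow the sum up to a margin

Let $s(x)=\max\{1,\sqrt{v(x)}\}$ and $\lambda_x=\lambda(s(x))$. Call $\lfloor\log_2\lambda_x\rfloor$ the *level* of $x$, and let $L$ be the number of levels that occur. For uniform costs, $L$ counts the dyadic scales of label noise.

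**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds with $M=CL$, for every $K$, all weights, every concave cost and every distribution. We have $w(X,X')>0$ when $\Delta>M$, and every scorer $f$ satisfies*
$$\mathrm{Reg}(f)\ge\frac1q\,\mathbb E\big[w(X,X')\,\mathbf 1(\Delta>M)\,H(f(X')-f(X))\big].\tag{2}$$
*In particular, for any Bayes-optimal $f^*$ and almost every pair $(x,x')$,*
$$\gamma(x)>\gamma(x')+M\implies f^*(x)>f^*(x').$$
*For $\tau$-bounded distributions, $L\le2+\frac12\log_2\min\{K,1/\tau\}$.*

With unit weights, $\gamma$ ranges over $[0,K]$, whereas $M=O(\log K)$ always and $M=O(1)$ for fixed $\tau>0$. Inequality (2) also constrains nearly optimal scorers, and it holds whether or not the optimum is attained.

The theorem extends the characterization for linear costs (Lukasik et al., 2025, Proposition 5.4) to all concave costs, at the price of a margin and of conditional independence. Some restriction on dependence is needed. Suppose all labels at $x$ copy one coin of bias $0.4$, and exactly one label at $x'$ is positive. Then uniform costs prefer $x'$, although $\gamma(x)-\gamma(x')=0.4K-1$.

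Uniform costs can violate Pareto optimality (Lukasik et al., 2025, Proposition 5.3). Theorem 3.1 limits the size of the violation. Let $\mathrm{AUC}_k$ be the usual AUC against $Y^{(k)}$, and assume $0<\pi^{(k)}<1$.

**Corollary 3.2.** *For any Bayes-optimal $f^*$ and any scorer $h$,*
$$\min_k\big[\mathrm{AUC}_k(h)-\mathrm{AUC}_k(f^*)\big]\le\frac{M}{2\sum_ka_k\pi^{(k)}(1-\pi^{(k)})}.$$

For unit weights and priors bounded away from $0$ and $1$, this is $O((\log K)/K)$. For fixed $\tau>0$ it is $O(1/K)$.

### 3.2 Is the logarithm necessary?

It is, because small reversals at successive noise scales can accumulate.

**Theorem 3.3.** *Take uniform costs and unit weights. There are absolute constants $C_0,R_0>0$ such that, whenever $R:=\min\{K,1/\tau\}\ge R_0$, some finitely supported $\tau$-bounded distribution has instances $x,x'$ of positive mass with*
$$\gamma(x)\ge\gamma(x')+C_0\log R\qquad\text{and}\qquad f^*(x)<f^*(x')\ \text{ for every Bayes-optimal } f^*.$$

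### 3.3 The exact margin for a single pair

**Theorem 3.4.** *For unit weights, every $K$ and every concave cost,*
$$\gamma(x)\ge\gamma(x')+\tfrac16\implies w(x,x')>0.$$
*For uniform costs, no smaller constant works for all $K$.*

Thus $\gamma$ is exactly Bayes-optimal, for all concave costs at once, if its values at distinct instances are at least $1/6$ apart. Theorem 3.3 shows that the margin for an optimal ranking can be much larger than the margin for one pair.

## 4 The Regret of the Sum Scorer

This section concerns uniform costs.

### 4.1 Only near-ties contribute

**Theorem 4.1.** *(a) For arbitrary weights, with the integrand read as $0$ when $\sigma=0$,*
$$\mathrm{Reg}(\gamma)\le\frac1q\,\mathbb E\Big[\min\Big\{1,\frac{(1.12\,\ell-0.68\,|\Delta|)_+}{\sigma}\Big\}\Big].$$
*Moreover, $q\ge1-1.12\Lambda$ if $\sigma>0$ almost surely.*

*(b) For unit weights,*
$$\mathrm{Reg}(\gamma)\le\frac{1.1}q\,\mathbb E\Big[\frac{(1/6-|\Delta|)_+}{\max\{1,\sigma\}}\Big].$$

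Theorem 2.2 is informative only for $\Lambda<1/3$. In that range, dropping $|\Delta|$ from (a) already gives the smaller bound $1.12\Lambda/(1-1.12\Lambda)$. Keeping $|\Delta|$ improves the rate.

**Corollary 4.2.** *Take unit weights, and let $\varepsilon=\mathbf P(|\Delta|<1/6)$.*

*(a) If the distribution is $\tau$-bounded and $\tau K\ge6$, then $\mathrm{Reg}(\gamma)\le0.4\,\varepsilon/\sqrt{\tau K}$.*

*(b) If in addition $\gamma(X)/K$ has a density bounded by $\rho$, then $\mathrm{Reg}(\gamma)\le\rho/(7\sqrt\tau\,K^{3/2})$.*

*(c) Under the density assumption alone, $\mathrm{Reg}(\gamma)\le\rho/(7K)$ for $K\ge128\rho^2$.*

### 4.2 Can another formula do better?

One might try to correct $\gamma$ using the variance and skewness of $\bar Y$. No such correction improves the rates in (a) or (b).

**Theorem 4.3.** *Take unit weights and fix $\tau\in(0,1/2)$. There are $\zeta,\delta,K_0>0$, depending only on $\tau$, with the following property. Let $K\ge K_0$, let $1\le n\le\zeta K$ be an integer, and let $\Psi:[0,1]^K\to\mathbb R$ be measurable. Then there is a $\tau$-bounded distribution for which $\mathbf P(|\Delta|<1/6)\le1/n$, the density of $\gamma(X)/K$ is at most $K/(n\delta)$, and*
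$$\mathrm{Reg}(\Psi\circ\eta)\ge\frac{\delta}{12\,n\sqrt K}.$$

This matches Corollary 4.2(a). Taking $n=\lfloor\zeta K\rfloor$ matches the exponent in (b). Taking $n=1$ shows that the rate $K^{-1/2}$ cannot be improved without accounting for near-ties.

## 5 Related Work

**Multipartite ranking.** Uematsu and Lee (2015) found optimal scorers for three label values, and for costs satisfying a scale condition. The closest work to ours is Lukasik et al. (2025). We take from it the setting and the idea of comparing $\bar Y-\bar Y'$ with a Gaussian, and Theorem 4.1(a) refines its argument. Conditions limiting near-ties are a standard route to fast statistical rates in ranking (Clémençon et al., 2008).

**Optimal orderings.** Maximizing the AUC on a finite set is a weighted feedback arc set problem. The inequalities obtained by moving one element are standard for median orders (Havet and Thomassé, 2000). Braverman and Mossel (2008) proved a logarithmic displacement bound under independent random comparison errors. Our preferences are deterministic and the masses are arbitrary. The last step of Lemma A.2 adapts the stopping-time idea of John and Nirenberg (1961).

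**Bernoulli sums.** The mean is known to control the mode (Darroch, 1964), the median (Jogdeo and Samuels, 1968) and comparisons of point probabilities (Kleiner, 2026). Like these works, we use the reduction of Hoeffding (1956). The number $1/6$ is familiar asymptotically, as the coefficient in the skewness correction to the median (Hall, 1980). Theorem 3.4 holds for every number of summands and every concave cost.

## 6 Conclusion and Future Work

For conditionally independent labels, all concave costs lead to the same ranking up to a logarithmic margin, and the regret of the sum scorer under uniform costs is governed by near-ties. We have not optimized the constant in Theorem 3.1, and our proof makes it large. We leave open whether the logarithm is needed in Corollary 3.2, and how far the results extend to weakly dependent labels.

## References

- M. Braverman and E. Mossel. Noisy sorting without resampling. *SODA*, 2008.
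- S. Clémençon, G. Lugosi and N. Vayatis. Ranking and empirical minimization of U-statistics. *Ann. Statist.* 36, 2008.
- J. N. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 35, 1964.
- P. Flajolet, P. J. Grabner, P. Kirschenhofer and H. Prodinger. On Ramanujan's Q-function. *J. Comput. Appl. Math.* 58, 1995.
- L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.* 38, 2010.
- P. Hall. On the limiting behaviour of the mode and median of a sum of independent random variables. *Ann. Probab.* 8, 1980.
- F. Havet and S. Thomassé. Median orders of tournaments: a tool for the second neighborhood problem and Sumner's conjecture. *J. Graph Theory* 35, 2000.
- W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 27, 1956.
- K. Jogdeo and S. M. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Ann. Math. Statist.* 39, 1968.
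- F. John and L. Nirenberg. On functions of bounded mean oscillation. *Comm. Pure Appl. Math.* 14, 1961.
- I. Kleiner. Why distance two is exceptional for Poisson-binomial point probabilities. arXiv:2610.10664, 2026.
- M. Lukasik, L. Chen, H. Narasimhan, A. K. Menon, W. Jitkrittum, F. X. Yu, S. J. Reddi, G. Fu, M. Bateni and S. Kumar. Bipartite ranking from multiple labels: on loss versus label aggregation. arXiv:2504.11284, 2025.
- I. G. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. *Dokl. Math.* 82, 2010.
- K. Uematsu and Y. Lee. Statistical optimality in multipartite ranking and ordinal regression. *IEEE TPAMI* 37, 2015.

# Appendix

## A Helper results

A *Bernoulli sum* is an integer plus a finite sum of independent Bernoulli variables. With unit weights, $\bar Y-\bar Y'=\sum_kY^{(k)}+\sum_k(1-Y'^{(k)})-K$ is a Bernoulli sum given $(X,X')$. We use three published facts.

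**(F1)** Let $Z$ be a constant plus a sum of independent centred variables $\xi_i$, with total variance $\sigma^2>0$ and $\beta=\sum_i\mathbb E|\xi_i|^3$. Let $G$ be Gaussian with the same mean and variance. Their distribution functions differ by at most $0.56\,\beta/\sigma^3$ uniformly (Shevtsova, 2010), and by at most $\beta/\sigma^2$ in $L^1$ (Goldstein, 2010). For $Z=\bar Y-\bar Y'$ given the instances, $\beta\le\ell\sigma^2\le\sigma^2$.

**(F2)** Among sums of a fixed number of independent Bernoulli variables with fixed mean, the expectation of any given function is minimized at some parameter vector taking at most one value outside $\{0,1\}$ (Hoeffding, 1956).

**(F3)** For integers $r\ge1$, $N\ge2r$ and $B\sim\mathrm{Bin}(N,r/N)$, let $z_{r,N}=(\frac12-\mathbf P(B<r))/\mathbf P(B=r)$. As $N$ grows, $z_{r,N}$ decreases to its Poisson analogue $y_r$ (Jogdeo and Samuels, 1968). Also $y_r\ge\frac13+\frac4{135(r+8/45)}$ (Flajolet et al., 1995). Hence $z_{r,N}\ge\frac13+\frac4{159r}$.

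For instances $x,z$ and $t>0$, define
$$\lambda_{xz}=\min\{\lambda_x,\lambda_z\},\qquad\omega_{xz}(t)=t\,\lambda(\max\{s(x),s(z),t\})=\min\{t\lambda_{xz},c(t)\}.$$
The function $\omega_{xz}$ is non-decreasing. It equals $t\lambda_{xz}$ for $t\le\max\{s(x),s(z)\}$, in particular at $t=1$.

**Lemma A.1.** *There is an absolute constant $A\ge1$ such that, with $d=\gamma(x)-\gamma(z)$,*
$$|w(x,z)|\le A\,\omega_{xz}(\max\{|d|,1\}),\tag{W1}$$
$$w(x,z)\ge\omega_{xz}(d)/A\quad\text{if }d\ge A.\tag{W2}$$

*Proof.* By antisymmetry, assume $d\ge0$. Let $Z$ be the difference of the aggregated labels at $x$ and $z$. It has mean $d$ and variance $\sigma^2$, and $w=\mathbb Eg(Z)$. Put $s=\max\{s(x),s(z)\}$, so that $s\le\max\{1,\sigma\}\le\sqrt2\,s$.

*Case 1: $d\ge\max\{1,4\sigma\}$.* Here $\omega_{xz}(d)=c(d)$. Monotonicity of $c$ and $\lambda$ gives $|g(y)-c(d)|\le2c(d)|y/d-1|$ for all real $y$. Hence $|w-c(d)|\le2c(d)\sigma/d\le c(d)/2$, and both claims follow.

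*Case 2: $\sigma\ge1$ and $d<4\sigma$.* Let $g_1$ be $g$ truncated to $[-c(\sigma),c(\sigma)]$. It is monotone with total variation $2c(\sigma)$. By concavity, $g-g_1$ is $\lambda(\sigma)$-Lipschitz. The two bounds of (F1) therefore give
$$|w-\mathbb Eg(G)|\le1.12\,c(\sigma)/\sigma+\lambda(\sigma)\le3\lambda(\sigma).$$
With $\theta=d/\sigma<4$ and $\phi$ the standard normal density,
$$\mathbb Eg(G)=2e^{-\theta^2/2}\int_0^\infty c(\sigma u)\sinh(\theta u)\,\phi(u)\,du.$$
We have $\min\{1,u\}\le c(\sigma u)/c(\sigma)\le\max\{1,u\}$ and $\theta u\le\sinh(\theta u)\le\theta ue^{4u}$. So $\mathbb Eg(G)$ lies between two positive absolute multiples of $\theta c(\sigma)=d\lambda(\sigma)$. Finally, $\max\{s,d\}\in[\sigma/\sqrt2,4\sigma]$, so $\lambda(\max\{s,d\})$ is within a factor $4$ of $\lambda(\sigma)$. Both claims follow for large $A$.

*Case 3: otherwise.* Then $\sigma<1$ and $d<4$. Thus $|w|\le c(1)(1+\mathbb E|Z|)\le6c(1)=6\,\omega_{xz}(1)$, and (W2) is vacuous for $A\ge4$. ∎

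The next lemma passes from single pairs to optimal rankings.

**Lemma A.2.** *Consider a finite set of instances with masses $p_x>0$ and at most $L$ levels. Let $w$ be any antisymmetric function satisfying (W1) and (W2) for some $A\ge1$. Let $\succ$ be a total order maximizing $\sum_{x\succ z}p_xp_zw(x,z)$. Then $\gamma(x)-\gamma(z)\ge C_AL$ implies $x\succ z$, where $C_A\ge A$ depends only on $A$.*

*Proof.* Number the instances $1,2,\dots$ from lowest to highest rank, and write $\gamma_z=\gamma(z)$. For $u\le t$, neither moving $u$ just above $t$ nor moving $t$ just below $u$ increases the objective. Hence
$$\sum_{z\in[u,t]}p_zw(u,z)\le0\le\sum_{z\in[u,t]}p_zw(t,z).\tag{3}$$
Taking $t=u+1$ and using (W2) gives
$$\gamma_u-\gamma_{u+1}<A.\tag{4}$$

Call $u$ an *ancestor* of $t$, and $t$ a *descendant* of $u$, if $u\le t$ and $\gamma_z\le\gamma_u$ for all $z\in[u,t]$. This relation is transitive. If $u<u'$ are ancestors of the same element, then $u$ is an ancestor of $u'$.

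Put $T=7A^5$, and call $u$ *quiet* if $s(u)<T$. By (W1), $|w(u,z)|\le A^2\lambda_{uz}$ whenever $|\gamma_u-\gamma_z|\le A$.

**Step 1.** *If $u$ is an ancestor of a non-quiet $t$ of the same level, then $\gamma_u-\gamma_t<T+A$.*

Suppose not. We show that $w(t,z)<3A^2w(u,z)$ for every $z\in[u,t]$, which contradicts (3). Let $e=\gamma_u-\gamma_z\ge0$. Since $u$ and $t$ share a level, $\omega_{tz}\le2\omega_{uz}$ and $\lambda_{uz}\le2\lambda_{tz}$.

Suppose $e\ge A$. Then $w(u,z)\ge\omega_{uz}(e)/A>0$. If $\gamma_z-\gamma_t\ge A$, then $w(t,z)<0$ and we are done. Otherwise $|\gamma_t-\gamma_z|\le e$, so
$$w(t,z)\le A\,\omega_{tz}(e)\le2A\,\omega_{uz}(e)\le2A^2w(u,z).$$

Suppose $e<A$. Then $w(u,z)\ge-2A^2\lambda_{tz}$ and $\gamma_z-\gamma_t>T$. Since $s(t)\ge T$,
$$w(t,z)\le-\omega_{tz}(T)/A=-7A^4\lambda_{tz}<3A^2w(u,z).$$

**Step 2.** *For a set $E$, let $F(E)=\sum_{z\in E}p_z\lambda_z$. Put $\theta=A^3T/(1+A^3T)$. If $u$ is a quiet ancestor of $t$, then*
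$$F(\{z\in[u,t]:\gamma_z\le\gamma_u-A\})\le\theta\,F([u,t]).\tag{5}$$

Let $E$ be the set on the left. We have $\lambda_u\ge\lambda(T)\ge\lambda(1)/T\ge\lambda_z/T$, so $\lambda_z/T\le\lambda_{uz}\le\lambda_z$. Thus $w(u,z)\ge\lambda_z/(AT)$ on $E$, and $w(u,z)\ge-A^2\lambda_z$ on the rest of $[u,t]$. By (3), $F(E)\le A^3T\,F([u,t]\setminus E)$, which is (5).

**Step 3.** Choose an integer $J$ with $\theta^J<1/2$, and put $D=(L+J)(T+2A)$. We show that no $i_0<i_1$ satisfy $\gamma_{i_0}-\gamma_{i_1}\ge2D$. This proves the lemma with $C_A=2(1+J)(T+2A)$.

Otherwise, take such a pair with $i_1-i_0$ minimal, and let $I=[i_0,i_1]$. By minimality, $\gamma_{i_1}\le\gamma_z\le\gamma_{i_0}$ on $I$. Set $E_0=I$, and let $E_{j+1}$ consist of the $z\in I$ having a quiet ancestor $u\in E_j$ with $\gamma_z\le\gamma_u-A$. Each $E_j$ is closed under taking descendants in $I$.

Consider the quiet elements $u\in E_j$ that have no other quiet ancestor in $E_j$. Their sets of descendants in $I$ are disjoint intervals $[u,t_u]\subseteq E_j$. For $z\in E_{j+1}$, the first quiet ancestor of $z$ in $E_j$ is such an element $u$, and it satisfies $\gamma_z\le\gamma_u-A$. Summing (5) over these intervals gives $F(E_{j+1})\le\theta F(E_j)$. Hence $F(E_J)<F(I)/2$.

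We claim that every $z\in I$ with $\gamma_z\le\gamma_{i_0}-D$ lies in $E_J$. For $1\le i\le L+J$, let $h_i=\gamma_z+i(T+2A)$, and let $u_i$ be the last element of $[i_0,z]$ with $\gamma_{u_i}\ge h_i$. Then $u_i$ is an ancestor of $z$, and $\gamma_{u_i}<h_i+A$ by (4). So the $u_i$ form a chain of ancestors whose values of $\gamma$ differ from each other, and from $\gamma_z$, by more than $T+A$. By Step 1, the non-quiet $u_i$ have distinct levels, so at least $J$ of the $u_i$ are quiet. Taken in increasing rank, the first $J$ quiet ones lie in $E_0,\dots,E_{J-1}$ respectively. Thus $z\in E_J$, as claimed.

We conclude that
$$F(\{z\in I:\gamma_z\le\gamma_{i_0}-D\})<F(I)/2.$$
Reversing the order and negating $\gamma$ and $w$ preserves (W1), (W2) and optimality. The same argument therefore gives
$$F(\{z\in I:\gamma_z\ge\gamma_{i_1}+D\})<F(I)/2.$$
These two sets cover $I$, a contradiction. ∎

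The last lemma is a form of the classical Edgeworth expansion. We prove it because we need a uniform error term.

**Lemma A.3.** *Let $Z$ be a Bernoulli sum with mean $d\in[-1,1]$, variance $\sigma^2\ge1$ and third cumulant $\kappa$. Then $|\kappa|\le\sigma^2$ and, with an absolute implied constant,*
$$\mathbb E\operatorname{sgn}Z=\sqrt{\frac2\pi}\,\frac1\sigma\Big(d-\frac\kappa{6\sigma^2}+O(\sigma^{-1})\Big).$$

*Proof.* A Bernoulli($p$) variable has third cumulant $p(1-p)(1-2p)$, so $|\kappa|\le\sigma^2$ for every Bernoulli sum. For integers $m$ we have $\operatorname{sgn}m=\frac1\pi\int_0^\pi\sin(mt)\cot(t/2)\,dt$. With $\varphi(t)=\mathbb Ee^{itZ}$, this gives
$$\mathbb E\operatorname{sgn}Z=\frac1\pi\int_0^\pi\operatorname{Im}\varphi(t)\cot(t/2)\,dt.$$

A centred Bernoulli($p$) variable $\xi$ satisfies $|\mathbb Ee^{it\xi}-1|\le p(1-p)\le\frac14$ for complex $|t|\le1$. Cauchy's estimates for the logarithm then give, for $0\le t\le1/2$,
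$$\log\varphi(t)=idt-\sigma^2t^2/2-i\kappa t^3/6+O(\sigma^2t^4).$$
Choose an absolute $t_0\in(0,1/2]$ such that the remainder is at most $\sigma^2t^2/4$ in modulus on $[0,t_0]$. On that interval,
$$\operatorname{Im}\varphi(t)=e^{-\sigma^2t^2/2}(dt-\kappa t^3/6)+O\big((t^2+\sigma^2t^4+\sigma^4t^6)e^{-\sigma^2t^2/4}\big).$$
On $[t_0,\pi]$, use $|\varphi(t)|\le\exp(-2\sigma^2\sin^2(t/2))$. Since $\cot(t/2)=2/t+O(t)$, we obtain
$$\mathbb E\operatorname{sgn}Z=\frac2\pi\int_0^\infty e^{-\sigma^2t^2/2}\Big(d-\frac{\kappa t^2}6\Big)\,\mathrm dt+O(\sigma^{-2}).$$
Evaluating the integral finishes the proof. ∎

## B Proofs of the main results

### Proof of Theorem 3.1

Take $A$ from Lemma A.1 and $C=C_{2A}$ from Lemma A.2. Since $M\ge A$, (W2) gives $w>0$ on $\{\Delta>M\}$.

First let $\mu$ have finite support. Define $\tilde w=w/2$ on $\{|\Delta|>M\}$ and $\tilde w=w$ elsewhere. This function satisfies (W1) and (W2) with constant $2A$. Let $h$ induce an optimal total order for $\tilde w$. By Lemma A.2, $S_h=\operatorname{sgn}\Delta$ on $\{|\Delta|>M\}$.

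For any $f$, the function $S_f$ is the average of the sign functions of two total orders, obtained by breaking ties in opposite ways. Hence $\mathbb E[\tilde w(S_h-S_f)]\ge0$, and
$$\mathbb E[w(S_h-S_f)]\ge\mathbb E[(w-\tilde w)(S_h-S_f)]=2\,\mathbb E\big[w\,\mathbf 1(\Delta>M)H(f(X')-f(X))\big].\tag{6}$$
Together with (1), this proves (2).

For general $\mu$, put $f_n=\lfloor n\arctan f\rfloor$, so that $S_{f_n}\to S_f$ pointwise. Partition $\mathcal X$ into finitely many measurable cells on which $f_n$ is constant and each $\eta^{(k)}$ varies by at most $1/n$. Replace each instance by a fixed representative of its cell. This creates no new levels. The resulting functions $w_n,\Delta_n$ converge uniformly to $w,\Delta$, since the latter are polynomials in $(\eta(x),\eta(x'))$.

Apply (6) to this finite problem and the scorer $f_n$. By (1), the left side is at most $2q\,\mathrm{Reg}(f)+o(1)$. The integrand on the right is non-negative, so Fatou's lemma yields (2). If $\mathrm{Reg}(f^*)=0$, the integrand in (2) vanishes almost everywhere, which gives the stated implication.

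Finally, $1\le s(x)^2\le K$. For $\tau>0$, any two values of $v$ have ratio at most $1/(4\tau(1-\tau))\le1/\tau$. So any two values of $s$ have ratio at most $\min\{K,1/\tau\}^{1/2}$. As $\lambda$ is non-increasing and $t\lambda(t)$ is non-decreasing, the same holds for the values $\lambda_x$. This bounds $L$. ∎

### Proof of Corollary 3.2

Exchanging the two copies in the definition of $\mathrm{AUC}_k$ gives
$$\pi^{(k)}(1-\pi^{(k)})\big(\mathrm{AUC}_k(h)-\tfrac12\big)=\tfrac14\,\mathbb E\big[(\eta^{(k)}(X)-\eta^{(k)}(X'))S_h\big].$$
Therefore
$$\sum_ka_k\pi^{(k)}(1-\pi^{(k)})\big[\mathrm{AUC}_k(h)-\mathrm{AUC}_k(f^*)\big]=\tfrac14\,\mathbb E[\Delta(S_h-S_{f^*})].$$
By Theorem 3.1, the integrand is almost surely non-positive on $\{|\Delta|>M\}$. Elsewhere it is at most $2M$. The right side is thus at most $M/2$, and the minimum is at most the weighted average. ∎

### Proof of Theorem 3.3

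Let $b$ be a large absolute integer, fixed below, and take $R_0$ large in terms of $b$. In particular $\tau\le1/4$. Put
$$N_0=\lceil K/R\rceil,\qquad N_j=N_0b^{4j},\qquad n=\Big\lfloor\frac{\log(R/20)}{4\log b}\Big\rfloor.$$
Then $N_n\le K/10$ and $\tau K\le N_0$.

Take instances $x_1,\dots,x_n$ with masses $p_j\propto b^j$. At $x_j$, give $N_j$ labels probability $3/4$. Give the other labels probabilities in $[\tau,1-\tau]$, all but at most one at an endpoint, so that $\gamma(x_j)=K/2-j/24$. This is possible because the required sum of those probabilities lies in $[0.4K,0.5K]$, which is contained in $[\tau(K-N_j),(1-\tau)(K-N_j)]$.

These other labels have total variance at most $\tau K+1\le2N_0$. Hence $\bar Y$ at $x_j$ has variance $\frac3{16}N_j+O(N_0)$ and third cumulant $-\frac3{32}N_j+O(N_0)$. For the pair $(x_j,x_{j-1})$ it follows that
$$d=-\tfrac1{24},\qquad\sigma^2=\tfrac3{16}N_j(1+O(b^{-4})),\qquad-\frac\kappa{6\sigma^2}=\tfrac1{12}+O(b^{-4}).$$
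By Lemma A.3 and (W1), there are absolute $c_1,c_2>0$ such that, for all large $b$ and all $i<j$,
$$w(x_j,x_{j-1})\ge c_1N_j^{-1/2},\qquad|w(x_j,x_i)|\le c_2(j-i)N_j^{-1/2}.$$
After rescaling by a common positive factor, the numbers $W_{ji}=p_jp_iw(x_j,x_i)$ therefore satisfy
$$W_{j,j-1}\ge c_1/b,\qquad|W_{ji}|\le c_2(j-i)b^{-(j-i)}.$$

Compare a scorer $f$ with $h(x_j)=j$. Suppose exactly $m\ge1$ adjacent pairs have $f(x_j)\le f(x_{j-1})$. Every pair on which $S_f\ne S_h$ spans one of them, and each adjacent pair is spanned by at most $r$ pairs with $j-i=r$. By (1), $\mathrm{AUC}_{\rm LaA}(h)-\mathrm{AUC}_{\rm LaA}(f)$ is at least a positive multiple of
$$m\Big(\frac{c_1}b-2c_2\sum_{r\ge2}r^2b^{-r}\Big),$$
which is positive for large $b$. So the Bayes-optimal scorers are exactly those with $f(x_1)<\dots<f(x_n)$. On the other hand, $\gamma(x_1)-\gamma(x_n)=(n-1)/24\ge C_0\log R$. ∎

### Proof of Theorem 3.4

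We must show that $\mathbb Eg(Z)>0$ for every Bernoulli sum $Z$ with mean $d\ge1/6$. By (F2), we may take $Z=B-r$ with $B\sim\mathrm{Bin}(N,p)$, $N\ge0$, $0<p<1$ and $r$ an integer. If $r\le0$, then $Z\ge0$ and the claim is clear. Otherwise $r\ge1$ and $m:=N-r\ge1$.

For $j\ge1$, let $\delta_j=\mathbf P(Z=j)-\mathbf P(Z=-j)$. For $j\le\min\{r,m\}$,
$$\frac{\mathbf P(Z=j)}{\mathbf P(Z=-j)}=\prod_{i=1}^j\frac{p^2}{(1-p)^2}\cdot\frac{m(m+1)-i(i-1)}{r(r+1)-i(i-1)}.$$

*Case $m\le r$.* The factors are non-increasing in $i$, and $\delta_j\le0$ for $j>m$. So for some $j_0$, we have $\delta_j\ge0$ when $j\le j_0$ and $\delta_j\le0$ when $j>j_0$. Since $\sum_jj\delta_j=d>0$, we have $j_0\ge1$. As $\lambda$ is non-increasing,
$$\mathbb Eg(Z)=\sum_j\lambda(j)\,j\delta_j\ge\lambda(j_0)\,d>0.$$

*Case $m>r$.* The factors are non-decreasing, and $\delta_j\ge0$ for $j>r$. So for some $j_0\ge1$, we have $\delta_j\le0$ when $j<j_0$ and $\delta_j\ge0$ when $j\ge j_0$. As $c$ is non-decreasing, $\mathbb Eg(Z)\ge c(j_0)\,\mathbb E\operatorname{sgn}Z$.

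Let $W(u)$ be $\mathbb E\operatorname{sgn}(B-r)$ at $p=(r+u)/N$. This function is increasing, so it suffices to show $W(1/6)>0$. Let $P_0=\mathbf P(B=r)$ at $u=0$. By (F3),
$$W(0)=(2z_{r,N}-1)P_0\ge P_0\Big(-\frac13+\frac8{159r}\Big).$$
Differentiating $W=\mathbf P(B\ge r)+\mathbf P(B\ge r+1)-1$ gives
$$W'(u)=P_0\Big(1+\frac ur\Big)^r\Big(1-\frac um\Big)^m\Big(\frac r{r+u}+\frac m{m-u}\Big).$$
For $0\le u\le1/6$ we have $m-u\ge r$, so
$$r\log\Big(1+\frac ur\Big)+m\log\Big(1-\frac um\Big)\ge-\frac{u^2}{2r}-\frac{u^2}{2(m-u)}\ge-\frac{u^2}r.$$
Hence $W'(u)\ge P_0(1-u^2/r)(2-u/r)\ge P_0(2-u/r-2u^2/r)$. Integrating,
$$W(1/6)\ge\frac{P_0}r\Big(\frac8{159}-\frac1{72}-\frac1{324}\Big)>0.$$

For sharpness, fix $d\in(0,1/6)$ and let $K=r^2$. At $x$, give every label probability $(r+d)/K$. At $x'$, let $r$ labels be surely $1$ and the rest surely $0$. Then $\gamma(x)-\gamma(x')=d$. As $r\to\infty$, we have $\sigma\to\infty$ and $\kappa/\sigma^2\to1$. By Lemma A.3, $w(x,x')<0$ for large $r$. ∎

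### Proof of Theorem 4.1

By (1),
$$\mathrm{Reg}(\gamma)\le\frac1{2q}\,\mathbb E\big[|w|-w\operatorname{sgn}\Delta\big]\le\frac1q\,\mathbb E\big[|w|\,\mathbf 1(w\Delta\le0)\big].$$
By symmetry, it suffices to bound $-w$ for a pair with $\Delta\ge0$ and $w<0$. Such a pair has $\sigma>0$. Let $Z$ be its label difference.

(a) Since $\mathbf P(Z\le0)>1/2$, Cantelli's inequality gives $\Delta<\sigma$. With $\Phi$ the standard normal distribution function, (F1) gives
$$w\ge2\Phi(\Delta/\sigma)-1-1.12\,\ell/\sigma.$$
By concavity, $2\Phi(u)-1\ge0.68u$ on $[0,1]$. Together with $|w|\le1$, this proves the regret bound. For any pair with $\sigma>0$, (F1) also bounds each atom of $Z$ by $1.12\,\ell/\sigma$. Hence $1-q\le1.12\Lambda$.

(b) Let $Z_t$ have law proportional to $e^{tz}\mathbf P(Z=z)$. It is again a Bernoulli sum. Write $m(t)$ and $V(t)$ for its mean and variance, and $W(t)=\mathbb E\operatorname{sgn}Z_t$. Then $m'=V$, and $V'$ is the third cumulant, so $|V'|\le m'$.

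Theorem 3.4 gives $\Delta<1/6$. As $Z$ is non-constant with non-negative mean, its maximum is at least $1$. So $m(t_1)=1/6$ for some $t_1>0$, and $W(t_1)>0$ by Theorem 3.4. On $[0,t_1]$ we have $V\ge\sigma^2-1/6$, and thus $\max\{1,V\}\ge\frac67\max\{1,\sigma^2\}$.

The sign function is bounded by $1$ and is $1$-Lipschitz on the integers, so $\operatorname{Var}(\operatorname{sgn}Z_t)\le\min\{1,V\}$. By Cauchy–Schwarz,
$$W'=\operatorname{Cov}(\operatorname{sgn}Z_t,Z_t)\le\frac{m'}{\max\{1,\sqrt V\}}.$$
Integrating over $[0,t_1]$ gives $-w\le\sqrt{7/6}\,(1/6-\Delta)/\max\{1,\sigma\}$, and $\sqrt{7/6}<1.1$. ∎

### Proof of Corollary 4.2

In (a), $\sigma^2\ge2\tau(1-\tau)K\ge\tau K\ge6$, so $q\ge1-1.12/\sqrt6>1/2$. Now apply Theorem 4.1(b). The density assumption gives $\varepsilon\le\rho/(3K)$, which yields (b).

For (c), we have $\sigma^2\le K/2$. Chebyshev's inequality gives
$$1-q\le\mathbf P(|\Delta|\le\sqrt{2K})+\tfrac14\le2\sqrt2\,\rho/\sqrt K+\tfrac14\le\tfrac12.$$
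Theorem 4.1(b) then gives $\mathrm{Reg}(\gamma)\le0.4\,\varepsilon\le\rho/(7K)$. ∎

### Proof of Theorem 4.3

Put $\zeta=(1/2-\tau)/2$, $\delta=\zeta^5/36$ and $N=\lfloor K/6\rfloor$. An instance is a pair $(i,u)$, with *type* $i\in\{1,2,3\}$ and $0\le u\le\zeta K$. Its first $3N$ labels form $N$ triples, with probabilities
$$(\tfrac12,\tfrac12,\tfrac12),\qquad(\tfrac12+\zeta,\tfrac12-\zeta,\tfrac12),\qquad(\tfrac12+2\zeta,\tfrac12-\zeta,\tfrac12-\zeta)$$
for types $1,2,3$ respectively. The other labels have probability $\frac12+u/(K-3N)$. All probabilities lie in $[\tau,1-\tau]$, and $\gamma(i,u)=K/2+u$.

*A preference cycle.* Fix $m\in\{0,\dots,n-1\}$. At $u=m$, the variances of the three types are $v_1\le K/4$, $v_2=v_1-2\zeta^2N$ and $v_3=v_1-6\zeta^2N$, all at least $\tau K/2$. Their third cumulants satisfy $\kappa_1=\kappa_2=\kappa_3-12\zeta^3N$.

Let $\beta_{ij}=(\kappa_i-\kappa_j)/(6(v_i+v_j))$. Then $\beta_{12}=0$ and $0<\beta_{31}\le1/6$. For large $K$,
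$$\beta_{32}-\beta_{31}=\frac{4\zeta^5N^2}{(v_3+v_1)(v_3+v_2)}\ge\frac{16\zeta^5N^2}{K^2}\ge9\delta.$$
Changing $u$ by at most $1/2$ changes the variances and third cumulants by $O(1)$. For $t,t'\in[0,1/2]$, Lemma A.3 therefore gives
$$w\big((i,m+t),(j,m+t')\big)=\sqrt{2/\pi}\,\sigma^{-1}\big(t-t'-\beta_{ij}+O_\tau(K^{-1/2})\big).$$

Let $X_i=(i,m+t_i)$, where $t_1,t_2,t_3$ are independent and uniform on
$$[3\delta,4\delta],\qquad[0,\delta],\qquad[\beta_{31}+6\delta,\beta_{31}+7\delta]$$
respectively. These intervals lie in $[0,1/2]$. For each $(i,j)\in\{(1,2),(2,3),(3,1)\}$ we have $t_i-t_j-\beta_{ij}\ge2\delta$. Since $\sigma^2\le K/2$, it follows that $w(X_i,X_j)\ge\delta/\sqrt K$ for $K\ge K_0$.

The scorer $f=\Psi\circ\eta$ cannot satisfy all three strict preferences at once. So one of these pairs $(i,j)$ has $\mathbf P(f(X_i)\le f(X_j))\ge1/3$. Let *cluster $m$* be the equal mixture of the laws of $X_i$ and $X_j$, and call $i$ its preferred type.

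*The distribution.* Let $\mu$ be the equal mixture of the $n$ clusters. Instances in different clusters have $|\Delta|\ge1/2$, so $\mathbf P(|\Delta|<1/6)\le1/n$. The density of $\gamma(X)/K$ is at most $K/(n\delta)$.

On cluster $m$, define $h=2m+\mathbf 1(\text{preferred type})+\frac14\arctan f$. Across clusters, $S_h=\operatorname{sgn}w$ by Theorem 3.4. The same holds across the two types of one cluster. Within one type of one cluster, $S_h=S_f$. Hence $w(S_h-S_f)\ge0$ on all pairs. Keeping in (1) only the pairs of different types within a cluster, and using $q\le1$,
$$\mathrm{Reg}(f)\ge\frac12\cdot n\cdot\frac2{(2n)^2}\cdot\frac13\cdot\frac\delta{\sqrt K}=\frac\delta{12\,n\sqrt K}.\qquad∎$$
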